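# The cost of weighting by probability in a deterministic algorithm for multistage stochastic programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex multistage stochastic programmes can be solved without sampling by keeping upper and lower bounds on the cost-to-go functions and steering towards states where the bounds disagree. The algorithm of Baucke, Downward and Zakeri follows the outcome that maximises probability times bound gap. Later iteration bounds, which are polynomial in the horizon, concern rules that omit the probability.

We show that the omission matters. We consider convex Lipschitz problems with $T\ge3$ stages, $d$ state variables and $N\ge2$ stage-wise independent outcomes, with bounds shared within each stage. Fix $d$ and a non-uniform distribution of outcomes with largest probability $p_{\max}$. In the worst case over problems and initial trajectories, the algorithm takes $\Theta\big(((Np_{\max})^T/\epsilon)^{(d+1)/2}\big)$ iterations to reach a small gap $\epsilon$. Exponential growth already occurs on a problem of polynomial size with one state variable and two outcomes.

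For the unweighted rule we prove a bound of $O(T(T/\epsilon)^{(d+1)/2})$. This replaces the known exponent $d$, and is sharp up to a factor $T$. Finally, for fixed $d$ and $N$, we show that a rule which always passes over outcomes carrying less than a share $\theta$ of the expected gap can be polynomial, uniformly over distributions, exactly when $\theta=O(\log T/T)$.

**Keywords:** dynamic programming, iteration complexity, multistage, problem child, SDDP

## 1. Introduction

Stochastic dual dynamic programming (SDDP), introduced in [12], is the standard method for convex multistage stochastic programmes such as hydro-thermal scheduling. It builds lower bounds on the cost-to-go functions from cuts generated along randomly sampled paths. When the noise is stage-wise independent, all vertices in one stage of the scenario tree can share their cuts, so the tree need not be enumerated.

Cuts alone do not say when to stop. Upper bounds can be formed by interpolating between visited states [13], and Baucke, Downward and Zakeri [3] use both bounds to remove the sampling altogether. At each stage, their forward pass computes the gap $g_m$ between the bounds at the state to which each outcome $m$ leads. It then follows the outcome that maximises $p_mg_m$, where $p_m$ is the probability of $m$. This outcome has come to be called the *problem child*. The analysis in [3] concerns convergence and gives no rate.

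Iteration bounds for deterministic forward passes were obtained in [9, 15, 6]. Suppose there are $T$ stages, the states lie in a ball of radius $D$ in $\mathbb R^d$, and the value functions and cuts are $\alpha$-Lipschitz. By [15], a number of iterations of order $T(T\alpha D/\epsilon)^d$ suffices to reach a gap $\epsilon$. That bound also covers non-convex problems. For convex problems, the lower bound in [15] has exponent $d/2-1$. More recently, [10] proved a bound polynomial in $T$ for random sampling, without a stopping test. For problems without noise, [2] gives dimension-free bounds in which the exponent of $1/\epsilon$ grows exponentially with $T$.

The problem-child rule in this literature (see also [1]) maximises $g_m$, and not $p_mg_m$. The difference looks like a detail. If anything, the original rule seems the more sensible, since it attacks the largest term of the expected gap. This paper asks what the weights cost, a question that we have not found elsewhere.

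We work with $N\ge2$ stage-wise independent outcomes, whose probabilities are the same at every stage, and with bounds shared within each stage. Fix $d$ and the probabilities, and let $T\ge3$ and $\epsilon\le p_{\min}\alpha D/16$. Unless the outcomes are equally likely, the worst-case number of iterations of the algorithm of [3] is

$$\Theta\left(\left(\frac{(Np_{\max})^T\,\alpha D}{\epsilon}\right)^{(d+1)/2}\right).$$

The worst case is taken over problems and over the first forward pass, which the algorithm leaves open. Every other fixed non-constant weighting is exponential as well, and we determine its base.

Without weights, the worst case lies between constant multiples of $(T\alpha D/\epsilon)^{(d+1)/2}$ and $T(T\alpha D/\epsilon)^{(d+1)/2}$. This settles the exponent of $1/\epsilon$ for the method on convex problems. For $d\ge2$ it is smaller than the known exponent $d$. It is also larger than the exponent $d/2$ that one would expect from the approximation of convex sets [5, 4]. The extra half is caused by the upper-bound function.

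Our iteration bound compares gaps at consecutive stages, as in [9, 15], and charges each reduction to an integral potential, as in [10]. The new ingredient is the choice of potential. We regularise both bounds quadratically, in the manner of [11], and integrate the *square root* of their difference.

Section 2 treats a single convex function. Section 3 proves the multistage bounds and determines how much attention a rule can afford to pay to probabilities. Section 4 gives a small problem on which the lower bound and the first-stage decision both stay wrong for exponentially many iterations.

## 2. Complexity preliminaries

We begin with one convex function, and ask how often a new sample can reduce the gap between its bounds. Throughout the paper, norms are Euclidean, $e$ is the first unit vector of $\mathbb R^d$, and

$$q=\frac{d+1}{2}.$$

The symbols $c_d$ and $C_d$ denote positive constants that depend only on $d$ and may change from line to line.

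### 2.1. Bounding functions

A *sample* consists of a point $x_j\in\mathbb R^d$, a cut with value $a_j$ and slope $\beta_j$ at that point, and an upper estimate $b_j$. As in [3], the pair $(x_j,b_j)$ is called a column.

**Definition 2.1.** The bounding functions generated by samples $1,\dots,i$ are

$$L_i(x)=\max_{j\le i}\ \{a_j+\langle\beta_j,x-x_j\rangle\},\tag{2.1}$$

$$U_i(x)=\max_{\|\lambda\|\le\alpha}\ \min_{j\le i}\ \{b_j+\langle\lambda,x-x_j\rangle\}.\tag{2.2}$$

Formula (2.2) is Definition 2.2 of [3] with the intercept eliminated. The function $U_i$ is convex and $\alpha$-Lipschitz. Adding samples lowers $U_i$ and raises $L_i$. We need two further facts, the first of which is essentially Lemma 2.4 of [3].

**Lemma 2.1.**

*(a) Let $W$ be convex and $\alpha$-Lipschitz on a compact convex set $\mathcal X$ containing $x_1,\dots,x_i$. If $W(x_j)\le b_j$ for all $j\le i$, then $W\le U_i$ on $\mathcal X$.*

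*(b) If $b_1=\dots=b_i=b$, then $U_i(x)=b+\alpha\operatorname{dist}(x,\operatorname{conv}\{x_1,\dots,x_i\})$.*

*Proof.* The function $\min_{y\in\mathcal X}\{W(y)+\alpha\|\cdot-y\|\}$ is a convex $\alpha$-Lipschitz extension of $W$ to $\mathbb R^d$. Hence $W$ has a sub-gradient $\lambda$ with $\|\lambda\|\le\alpha$ at each $x\in\mathcal X$. Then $W(x)\le b_j+\langle\lambda,x-x_j\rangle$ for every $j$, which gives (a). For (b), take the minimum in (2.2) over the convex hull of the points and exchange it with the maximum. □

### 2.2. Counting reductions of the gap

In the next lemma, sample $i$ reduces the gap at its own point from at least $\eta_i+\delta_i$ to at most $\eta_i$. We allow $\eta_i>0$ because multistage samples are inexact.

**Lemma 2.2.** *Let $\alpha=1$. Consider $n$ samples with $\|x_i\|\le1$, $\|\beta_i\|\le1$ and*

$$a_i+\langle\beta_i,x_j-x_i\rangle\le b_j\qquad\forall i,j.\tag{2.3}$$

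*Let $\eta_i\ge0$ and $\delta_i>0$ satisfy $\eta_i+\delta_i\le1$, and suppose that*

$$b_i-a_i\le\eta_i\quad\forall i,\qquad U_{i-1}(x_i)-L_{i-1}(x_i)\ge\eta_i+\delta_i\quad\forall i\ge2.\tag{2.4}$$

*Then*

$$\sum_{i=1}^n\frac{\delta_i^{\,q+1}}{\eta_i+\delta_i}\le C_d .$$

*Proof.* For $z\in\mathbb R^d$, define

$$A_i(z)=\min_{j\le i}\Big\{b_j+\tfrac12\|z-x_j\|^2\Big\},\qquad E_i(z)=\max_{j\le i}\Big\{a_j+\langle\beta_j,z-x_j\rangle-\tfrac12\|\beta_j\|^2\Big\},$$

and let $h_i=A_i-E_i$. As $i$ grows, $A_i$ decreases and $E_i$ increases. We repeatedly use

$$\langle\lambda,y\rangle-\tfrac12\|\lambda\|^2=\tfrac12\|y\|^2-\tfrac12\|y-\lambda\|^2\le\tfrac12\|y\|^2.\tag{2.5}$$

By (2.5) and (2.3), every term defining $A_i$ is at least every term defining $E_i$. Keeping only the terms with $j=i$ bounds $h_i$ from above. Thus

$$0\le h_i(z)\le\eta_i+\tfrac12\|z-x_i-\beta_i\|^2.\tag{2.6}$$

Our potential is

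$$\Phi_i=\int_{\|z\|\le3}\sqrt{h_i(z)}\,dz .$$

It is non-negative and non-increasing, and $\Phi_1\le C_d$ by (2.6).

Fix $i\ge2$, and drop the index from $x_i,a_i,b_i,\beta_i,\eta_i,\delta_i$. Put

$$\rho=\frac{\sqrt\delta}{2},\qquad\tau=\frac{\delta}{4(\eta+\delta)}.$$

Given $\lambda$ with $\|\lambda\|\le1$, write $\lambda_s=(1-s)\lambda+s\beta$. Let $Z$ be the set of points within distance $\rho$ of the segment $\{x+\lambda_s:0\le s\le\tau\}$. It lies in the ball of radius 3. We claim that $\lambda$ can be chosen so that

$$h_{i-1}(z)-h_i(z)\ge\delta/8\qquad\forall z\in Z.\tag{2.7}$$

By (2.4), at least one of $a-L_{i-1}(x)$ and $U_{i-1}(x)-b$ is at least $\delta/2$.

In the first case take $\lambda=\beta$, so that $Z$ is a ball about $x+\beta$. From (2.5),

$$E_{i-1}(z)\le L_{i-1}(x)+\tfrac12\|z-x\|^2,\qquad E_i(z)\ge a+\tfrac12\|z-x\|^2-\tfrac12\|z-x-\beta\|^2.$$

Hence $E_i-E_{i-1}\ge\delta/2-\rho^2/2\ge\delta/8$ on $Z$.

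In the second case let $\lambda$ attain the maximum defining $U_{i-1}(x)$. For every $j<i$, this choice and (2.3) give

$$b_j+\langle\lambda,x-x_j\rangle\ge b+\delta/2,\qquad b_j+\langle\beta,x-x_j\rangle\ge a\ge b-\eta .$$

For $0\le s\le\tau$, a convex combination of these inequalities yields

$$b_j+\langle\lambda_s,x-x_j\rangle\ge b+\delta/2-s(\eta+\delta/2)\ge b+\delta/4 .$$

Using (2.5) twice, we obtain

$$\begin{aligned}b_j+\tfrac12\|z-x_j\|^2&\ge b_j+\langle\lambda_s,z-x_j\rangle-\tfrac12\|\lambda_s\|^2\\&\ge b+\delta/4+\tfrac12\|z-x\|^2-\tfrac12\|z-x-\lambda_s\|^2.\end{aligned}$$

Since $A_i(z)\le b+\frac12\|z-x\|^2$, it follows that $A_{i-1}-A_i\ge\delta/4-\rho^2/2=\delta/8$ on $Z$. This proves (2.7).

Now let $R=\|\lambda-\beta\|$. By (2.6), on $Z$ we have $h_i\le\eta+\frac12(R+\rho)^2\le\eta+R^2+\delta/4$. Therefore, on $Z$,

$$\sqrt{h_{i-1}}-\sqrt{h_i}\ \ge\ \frac{\delta/8}{2\sqrt{h_i+\delta/8}}\ \ge\ \frac{\delta}{16\,(R+\sqrt{\eta+\delta})}.$$

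The set $Z$ is a cylinder of radius $\rho$ and length $\tau R$, capped by two half-balls. As $\rho\ge\tau\sqrt{\eta+\delta}$, its volume is at least

$$c_d\,\rho^{d-1}(\tau R+\rho)\ \ge\ c_d\,\rho^{d-1}\tau\,(R+\sqrt{\eta+\delta}).$$

The dependence on $R$ cancels when the last two estimates are multiplied, which is the reason for the square root in the potential. We are left with

$$\Phi_{i-1}-\Phi_i\ \ge\ c_d\,\frac{\delta^{q+1}}{\eta+\delta}.$$

Sum over $i\ge2$. The remaining term, with $i=1$, is at most 1. □

### 2.3. A slow sequence of points

For exact samples, Lemma 2.2 says that a gap of at least $\delta$ is met $O(\delta^{-q})$ times. This order is attained by the zero function, for which the gap is the distance to the convex hull of the earlier points.

**Lemma 2.3.** *For $0<\sigma\le1/8$ there are points $y_1=0,y_2,\dots,y_M$, with $M\ge c_d\sigma^{-q}$, such that $\|y_k\|\le\frac12$, $\langle e,y_k\rangle\ge0$ and*

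$$\operatorname{dist}(y_k,\operatorname{conv}\{y_1,\dots,y_{k-1}\})\ge2\sigma\qquad\forall k\ge2.$$

*Proof.* Let $\Omega$ consist of the unit vectors $(\sqrt{1-\|v\|^2},v)$ with $v\in4\sqrt\sigma\,\mathbb Z^{d-1}$ and $\|v\|\le1$. For $d=1$ this means $\Omega=\{e\}$. Then $|\Omega|\ge c_d\sigma^{-(d-1)/2}$, and distinct $\omega,\omega'\in\Omega$ satisfy $\langle\omega,\omega'\rangle\le1-8\sigma$.

After the origin, list the points $(\frac14+2\sigma i)\omega$ for $\omega\in\Omega$ and $i=0,\dots,\lfloor1/(8\sigma)\rfloor$, in order of increasing $i$. There are at least $c_d\sigma^{-q}$ of them.

Consider a listed point $r\omega$. The functional $\langle\omega,\cdot\rangle$ equals $r$ there. It is at most $r-2\sigma$ at the origin and at listed points of smaller radius. At other listed points of the same radius it is at most $r(1-8\sigma)\le r-2\sigma$. This gives the required distance. □

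## 3. Multistage setting

We now apply these lemmas stage by stage. We first state the algorithm with a general selection rule, so that the weighted and unweighted rules can be treated together.

### 3.1. The algorithm

At each stage one of $N\ge2$ outcomes occurs, independently of the past, with probabilities $p_1,\dots,p_N>0$. For $t=0,\dots,T-1$, define

$$\begin{aligned}(\mathcal B_tW)(x)=\min_u\quad&C_t(x,u)+\sum_{m=1}^Np_mW(f_{t,m}(x,u))\\\text{s.t.}\quad&u\in\mathcal U_t(x),\qquad f_{t,m}(x,u)\in\mathcal X_{t+1}\quad\forall m.\end{aligned}\tag{3.1}$$

The final cost $V_T$ is given, $V_t=\mathcal B_tV_{t+1}$, and we seek $V_0(x_0)$. Models in which the decision follows the outcome are included by letting $u$ list one decision per outcome.

We call a problem *admissible* if it meets the conditions of Appendix A. In brief, the stage problems are convex and feasible, the states lie in a ball of radius $D$ in $\mathbb R^d$, and the value functions and cuts are $\alpha$-Lipschitz.

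The algorithm is that of [3, Section 3.2], with cuts and columns shared within each stage as proposed there. It keeps functions $\underline V_t^k$ and $\bar V_t^k$, both equal to $V_T$ when $t=T$. At earlier stages the initial bounds are infinite, so they do not determine the first forward pass. We let that pass be any feasible *initial trajectory* $(x_t^1)$.

In iteration $k\ge2$ the forward pass starts from $x_0^k=x_0$. At stage $t$ it finds a minimiser $u_t^k$ for $(\mathcal B_t\underline V_{t+1}^{k-1})(x_t^k)$ and computes

$$g_m=(\bar V_{t+1}^{k-1}-\underline V_{t+1}^{k-1})(f_{t,m}(x_t^k,u_t^k)),\qquad\bar g=\sum_mp_mg_m.\tag{3.2}$$

A *selection rule* picks an outcome $m^*$, and $x_{t+1}^k=f_{t,m^*}(x_t^k,u_t^k)$.

In every iteration, the backward pass computes for $t=T-1,\dots,0$

$$\underline\theta_t^k=(\mathcal B_t\underline V_{t+1}^k)(x_t^k),\qquad\bar\theta_t^k=(\mathcal B_t\bar V_{t+1}^k)(x_t^k),\tag{3.3}$$

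together with a sub-gradient $\beta_t^k$ of $\mathcal B_t\underline V_{t+1}^k$ at $x_t^k$. The functions $\underline V_t^k$ and $\bar V_t^k$ are then (2.1) and (2.2) for the points $x_t^j$, $j\le k$, with $a_j=\underline\theta_t^j$, $\beta_j=\beta_t^j$ and $b_j=\bar\theta_t^j$.

Monotonicity of $\mathcal B_t$ and Lemma 2.1(a) give, by induction, $\underline V_t^k\le V_t\le\bar V_t^k$ on $\mathcal X_t$ and $V_t(x_t^k)\le\bar\theta_t^k$. We write $K(\epsilon)$ for the number of iterations $k$ with $\bar\theta_0^k-\underline\theta_0^k>\epsilon$.

**Definition 3.1.** For $\kappa\ge1$, a selection rule has *distortion at most $\kappa$* if its choice always satisfies $\bar g\le\kappa g_{m^*}$.

Given positive weights $w_1,\dots,w_N$, the *$w$-weighted rule* maximises $w_mg_m$. Its choice satisfies $g_m\le(w_{\max}/w_m)g_{m^*}$ for every $m$, so its distortion is at most

$$\kappa(w)=w_{\max}\sum_m\frac{p_m}{w_m}.\tag{3.4}$$

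We have $\kappa(w)\ge1$, with equality exactly when $w$ is constant. The rule of [3] has $w=p$ and $\kappa(p)=Np_{\max}$. This factor is visible in inequality (3.18) of [3], where it is harmless because only a limit is at stake.

### 3.2. A bound on the number of iterations

The following lemma links the accuracy of a new sample to the gap at the next state on the path.

**Lemma 3.1.** *If the rule has distortion at most $\kappa$, then for all $k\ge2$ and $t<T$,*

$$\bar\theta_t^k-\underline\theta_t^k\le\kappa\,(\bar V_{t+1}^{k-1}-\underline V_{t+1}^{k-1})(x_{t+1}^k).$$

*Proof.* The bounds improve with $k$, so $\underline\theta_t^k\ge(\mathcal B_t\underline V_{t+1}^{k-1})(x_t^k)$ and $\bar\theta_t^k\le(\mathcal B_t\bar V_{t+1}^{k-1})(x_t^k)$. The control $u_t^k$ is optimal in the first of these problems and feasible in the second. Hence $\bar\theta_t^k-\underline\theta_t^k\le\bar g\le\kappa g_{m^*}$. □

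**Theorem 3.1.** *Let $T\ge2$ and $0<\epsilon\le\alpha D$. For every admissible problem, every initial trajectory and every rule of distortion at most $\kappa$,*

$$K(\epsilon)\le C_d\left(\sum_{t=1}^{T-1}\kappa^{tq/(q+1)}\right)^{q+1}\left(\frac{\alpha D}{\epsilon}\right)^q .$$

*Proof.* Rescale states and costs so that $\alpha=D=1$. Let $\mathcal K$ be any finite set of iterations $k\ge2$ with $\bar\theta_0^k-\underline\theta_0^k>\epsilon$. For $k\in\mathcal K$, put

$$\gamma_t^k=(\bar V_t^{k-1}-\underline V_t^{k-1})(x_t^k),\qquad s_t^k=\min\{1,\kappa^t\gamma_t^k/\epsilon\},\qquad\Delta_t^k=\max\{0,s_t^k-s_{t+1}^k\}.$$

Lemma 3.1 at $t=0$ gives $s_1^k=1$, while $s_T^k=0$. Hence

$$\sum_{t=1}^{T-1}\Delta_t^k\ge1.\tag{3.5}$$

Fix $t\in\{1,\dots,T-1\}$, and keep only the stage-$t$ samples from those $k\in\mathcal K$ with $\Delta_t^k>0$. For these, set

$$\eta_k=\epsilon\kappa^{-t}s_{t+1}^k,\qquad\delta_k=\epsilon\kappa^{-t}\Delta_t^k .$$

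We check the hypotheses of Lemma 2.2. Condition (2.3) holds because every cut lies below $V_t$ and every column lies above it. Since $s_{t+1}^k<1$, we have $\eta_k=\kappa\gamma_{t+1}^k$, so Lemma 3.1 gives the first part of (2.4). Moreover,

$$\eta_k+\delta_k=\min\{\epsilon\kappa^{-t},\gamma_t^k\}\le1.$$

Discarding samples only widens the gap, so the second part of (2.4) also holds.

Lemma 2.2 and the bound $\eta_k+\delta_k\le\epsilon\kappa^{-t}$ now give

$$\sum_{k\in\mathcal K}(\Delta_t^k)^{q+1}\le C_d\,(\kappa^t/\epsilon)^q .$$

By (3.5) and Minkowski's inequality,

$$|\mathcal K|^{1/(q+1)}\le\sum_{t=1}^{T-1}\Big(\sum_{k\in\mathcal K}(\Delta_t^k)^{q+1}\Big)^{1/(q+1)}\le\sum_{t=1}^{T-1}\big(C_d\,\kappa^{tq}\epsilon^{-q}\big)^{1/(q+1)}.$$

Raise this to the power $q+1$, and enlarge $C_d$ to account for the first iteration. □

### 3.3. A slow problem

Next we construct a problem in which the factor $\kappa$ compounds from stage to stage. Its first two stages make the forward pass produce the points of Lemma 2.3 in order. From then on, outcome 1 always leads to a slightly new state. The other outcomes lead to fixed states whose weighted gaps are just too small for them to be visited.

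**Theorem 3.2.** *Let $T\ge3$ and $0<\epsilon\le p_{\min}\alpha D/16$. Let $w$ be positive weights, numbered so that $w_1=w_{\max}$, and put $\kappa=\kappa(w)$. There are an admissible problem and an initial trajectory with the following property. Every rule that picks outcome 1 whenever $w_1g_1>w_mg_m$ for all $m\ne1$ has*

$$K(\epsilon)\ge c_d\left((\kappa-p_1)(1+\kappa+\dots+\kappa^{T-3})\,\frac{\alpha D}{\epsilon}\right)^q .$$

*Proof.* By scaling, assume that $\alpha=D=1$. Put

$$\sigma=\frac{2\epsilon}{(\kappa-p_1)(1+\kappa+\dots+\kappa^{T-3})}.$$

Starting from $b_{T-1}=0$, define for $t=T-1,\dots,2$ and $m\ne1$

$$r_{t,m}=\frac{w_1}{w_m}(b_t+\sigma)-b_t,\qquad b_{t-1}=p_1b_t+\sum_{m\ne1}p_m(b_t+r_{t,m}).\tag{3.6}$$

By (3.4), $b_{t-1}=\kappa b_t+(\kappa-p_1)\sigma$. So $b_t$ decreases with $t$, and $b_1=2\epsilon$. Also,

$$\sigma\le r_{t,m}\le b_{t-1}/p_m\le2\epsilon/p_{\min}\le1/8 .$$

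Take $y_1,\dots,y_M$ from Lemma 2.3, and let $H_k=\operatorname{conv}\{y_1,\dots,y_k\}$. Put $z_1=0$ and $z_j=2^{-j}$ for $2\le j\le M$.

*The problem.* Let $\mathcal X_t$ be the ball of radius $1-2^{-t-1}$ about the origin, with $x_0=0$ and $V_T=0$.

- At stage 0 the control is $u\in[0,\frac12]$, the cost is $-2^{-M}u$, and every outcome leads to $ue$.
- At stage 1 the control $u$ lies in the unit simplex of $\mathbb R^M$. With $\bar z=\sum_ju_jz_j$, the cost is
$$C_1(x,u)=\tfrac12\sum_ju_jz_j^2+\tfrac12(\langle e,x\rangle-\bar z)^2 .$$
Outcome 1 leads to $\sum_ju_jy_j$, and outcome $m\ne1$ leads to $-r_{2,m}e$.
- At stages $t=2,\dots,T-2$ there is no control and no cost. Outcome 1 leaves the state unchanged, and outcome $m\ne1$ leads to $-r_{t+1,m}e$.
- At stage $T-1$ there is no control and no cost, and every outcome leads to 0.

Admissibility is checked in Appendix A. The initial trajectory uses $u=0$, then the first vertex of the simplex, and outcome 1 throughout. All of its states are 0.

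For $t\ge2$ we have $V_t=0$, and all cuts at these stages are zero. At stage 1, writing $\xi=\langle e,x\rangle$,

$$C_1(x,u)=\tfrac12\sum_ju_j(z_j-\bar z)^2+(\bar z-\xi/2)^2+\xi^2/4 .$$

At $x=2z_ke$, the unique minimiser is therefore the $k$th vertex, for which outcome 1 leads to $y_k$. The convex function $V_1$ lies below the smooth cost of that vertex and touches it at $2z_ke$. Hence $V_1$ is differentiable there, and the cut is $z_k(\xi-z_k)$.

*The iterates.* We show by induction that, for $k\le M$,

$$x_1^k=2z_ke,\qquad x_t^k=y_k\quad(2\le t\le T-1).\tag{3.7}$$

This holds for $k=1$. Suppose it holds in iterations $1,\dots,k$. We first show that, for all $j\le k$,

$$\bar V_t^j=b_t+\operatorname{dist}(\cdot,H_j)\qquad(2\le t\le T-1).\tag{3.8}$$

At $t=T-1$ all columns have value 0, so Lemma 2.1(b) applies. The set $H_j$ contains the origin and lies in the half-space $\langle e,\cdot\rangle\ge0$, so $\operatorname{dist}(-re,H_j)=r$ for $r\ge0$. If (3.8) holds at a stage $t\ge3$, then (3.6) shows that every column at stage $t-1$ has value $b_{t-1}$. Lemma 2.1(b) gives (3.8) at $t-1$.

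Now let $k<M$. In iteration $k+1$, stage 0 minimises

$$-2^{-M}u+\max_{j\le k}z_j(u-z_j)\qquad\text{over }u\in[0,\tfrac12].$$

For $k=1$, the unique minimiser is $\frac12=2z_2$. For $k\ge2$, the maximum vanishes on $[0,z_k]$ and is at least $z_k(u-z_k)$ beyond it. Since $z_k>2^{-M}$, the unique minimiser is $z_k=2z_{k+1}$.

Thus $x_1^{k+1}=2z_{k+1}e$, and outcome 1 at stage 1 leads to $y_{k+1}$. For $t=2,\dots,T-1$ in turn, the gaps compared on entering stage $t$ satisfy

$$w_1g_1\ge w_1(b_t+2\sigma)>w_1(b_t+\sigma)=w_m(b_t+r_{t,m})=w_mg_m\qquad(m\ne1),$$

by (3.8), Lemma 2.3 and (3.6). The rule therefore picks outcome 1 each time, which proves (3.7) for $k+1$.

*The gap at the root.* Let $k\le M$. By (3.8) and (3.6), the expected upper bound at stage 2 is at least $b_1$ for every stage-1 control. So $\bar\theta_1^j\ge V_1(x_1^j)+b_1$ for all $j\le k$, and Lemma 2.1(a) gives $\bar V_1^k\ge V_1+b_1$. Consequently,

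$$\bar\theta_0^k\ge V_0(x_0)+b_1\ge\underline\theta_0^k+2\epsilon .$$

Hence $K(\epsilon)\ge M\ge c_d\sigma^{-q}$. □

In iterations $2,\dots,M$ the forward minimisers, the sub-gradients and the next states are all unique. The construction therefore does not rely on tie-breaking after the initial trajectory. Combining the two theorems gives our main result.

**Corollary 3.1.** *Fix $d$, $p$ and $w$, and let $T\ge3$ and $0<\epsilon\le p_{\min}\alpha D/16$. Let $K^*$ be the largest value of $K(\epsilon)$ for the $w$-weighted rule, over admissible problems and initial trajectories. If $w$ is not constant, then*

$$K^*=\Theta\Big(\big(\kappa(w)^T\alpha D/\epsilon\big)^{(d+1)/2}\Big).$$

*If $w$ is constant, then*

$$c\,(T\alpha D/\epsilon)^{(d+1)/2}\le K^*\le C\,T\,(T\alpha D/\epsilon)^{(d+1)/2}.$$

*All constants are positive and depend only on $d$, $p$ and $w$.*

*Proof.* If $\kappa(w)>1$, the geometric sums in Theorems 3.1 and 3.2 are within constant factors of their largest terms. If $\kappa(w)=1$, they equal $T-1$ and $T-2$. □

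### 3.4. Rules that pass over small contributions

The purpose of the weights is to avoid outcomes that contribute little to the expected gap. We now ask how far any rule can pursue this aim.

**Definition 3.2.** A rule is *$\theta$-selective* if its choice always satisfies $p_{m^*}g_{m^*}\ge\theta\bar g$.

The rule of [3] is $1/N$-selective. For smaller $\theta$, consider

$$m^*\in\arg\max_m\ p_m\big(g_m-(1-N\theta)\bar g\big).\tag{3.9}$$

The idea of subtracting a threshold before weighting comes from the excess uncertainty heuristic of [14] for partially observed Markov decision processes. Here the threshold is a fraction of the current expected gap.

**Theorem 3.3.** *Let $0<\theta<1/N$ and $T\ge3$.*

*(a) For every $p$, the rule (3.9) is $\theta$-selective. For $0<\epsilon\le\alpha D$, on every admissible problem and from every initial trajectory, it has*

$$K(\epsilon)\le C_d\,T\left(\frac{T\,\alpha D}{(1-N\theta)^T\,\epsilon}\right)^q .$$

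*(b) For $0<\epsilon\le\theta\alpha D/(32N)$, there are probabilities $p$, an admissible problem and an initial trajectory for which every $\theta$-selective rule has*

$$K(\epsilon)\ge c_d\left(\big((1+\theta/4)^{T-2}-1\big)\frac{\alpha D}{\epsilon}\right)^q .$$

*This includes rules that use memory or randomisation.*

*Proof.* The $N$ scores in (3.9) sum to $N\theta\bar g$, so the largest is at least $\theta\bar g\ge0$. It follows that $p_{m^*}g_{m^*}\ge\theta\bar g$ and that $g_{m^*}\ge(1-N\theta)\bar g$. Theorem 3.1 with $\kappa=(1-N\theta)^{-1}$ gives (a).

For (b), take $p_1=1-\theta/2$ and $p_m=\theta/(2(N-1))$ for $m\ne1$. Take $w_1=\theta p_1$ and $w_m=p_m$ for $m\ne1$. Then $w_1=w_{\max}$ and

$$\kappa=\kappa(w)=p_1(1+(N-1)\theta)\ge(1-\theta/2)(1+\theta)\ge1+\theta/4 .$$

If $w_1g_1>w_mg_m$ for all $m\ne1$, then $p_mg_m<\theta p_1g_1\le\theta\bar g$ for all $m\ne1$. A $\theta$-selective rule must then pick outcome 1. So Theorem 3.2 applies, and it remains to note that

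$$(\kappa-p_1)(1+\kappa+\dots+\kappa^{T-3})\ge\kappa^{T-2}-1.\qquad\square$$

Fix $d$ and $N$, and let $\theta\in(0,1/N)$ depend on $T$. If $\theta=O(\log T/T)$, part (a) gives a bound polynomial in $T$ and $\alpha D/\epsilon$, uniformly in $p$. If $\theta T/\log T$ is unbounded, part (b) with $\epsilon=\alpha D/(32NT)$ shows that no $\theta$-selective rule has such a bound. In particular, (3.9) with $\theta=1/(NT)$ avoids negligible outcomes and keeps the bound $O(T(T\alpha D/\epsilon)^q)$ of the unweighted rule.

## 4. A small example

The problem in Theorem 3.2 has one control variable for each of its slow iterations, so its description is itself very large. In this section we show that the rule of [3] is also exponentially slow on a problem of polynomial size.

### 4.1. A test problem

Let $d=1$, $\alpha=D=1$, $\mathcal X_t=[-1,1]$ and $p=(\frac23,\frac13)$. For an integer $n\ge2$, put

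$$S=5n+11,\qquad T=S+n+1=6n+12,\qquad r_t=(3/4)^{t-1}.$$

The only control is $u\in[0,1]$ at stage 0. We take $x_0=0$ and $V_T=0$. Table 1 gives the remaining data, all of which are rationals with $O(T)$ digits.

Table 1: Data of the test problem

| Stage $t$ | Cost | Next state, outcome 1 | Next state, outcome 2 |
|---|---|---|---|
| $0$ | $(1-u)/6$ | $0$ | $u$ |
| $1$ | $\max\{0,x-\frac14\}$ | $0$ | $r_2$ |
| $2,\dots,S-1$ | $0$ | $0$ | $r_{t+1}$ |
| $S$ | $0$ | $0$ | $1/4$ |
| $S+1,\dots,T-2$ | $0$ | $x/2$ | $x/2+1/4$ |
| $T-1$ | $x^2/2$ | $0$ | $0$ |

Let $X$ be the random state at stage $T-1$, and let $v=\mathbb E[X^2/2]$. The expected cost of the decision $u$ is

$$v+\tfrac16(1-u)+\tfrac13\max\{0,u-\tfrac14\}.$$

The optimum is $v+\frac18$, attained at $u=\frac14$. The decision $u=1$ costs $v+\frac14$.

### 4.2. Results

**Theorem 4.1.** *Run the algorithm on this problem with the rule that maximises $p_mg_m$, from the initial trajectory that takes $u=1$ and outcome 1 throughout. In every iteration*

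$$k\le\tfrac12\,(3/2)^{T/6-2},$$

*the forward pass takes $u=1$, and the lower bound $\underline\theta_0^k$ is at least $1/8$ below the optimum.*

*Proof.* Let $k\le\frac12(3/2)^n$, and suppose that $x_1^j=\dots=x_S^j=0$ for all $j\le k$. This is true for $k=1$. We show that $\underline\theta_0^k\le v$, and that iteration $k+1$ takes $u=1$ and has the same property.

We first bound the gap at stage $S$. The variable $X$ takes $2^n$ values in $[0,\frac12)$, spaced $h=2^{-n-1}$ apart, each with probability at most $(2/3)^n$. At most $k$ have been visited, so the unvisited values have total probability at least $\frac12$. Taking $\lambda=x$ in (2.2) gives, for $|x|\le1$,

$$\bar V_{T-1}^k(x)\ge\tfrac12x^2+\tfrac12\min_{j\le k}(x-x_{T-1}^j)^2 .$$

Hence $\mathbb E[\bar V_{T-1}^k(X)]\ge v+h^2/4$.

For $S<t<T-1$, the function $\mathcal B_t\bar V_{t+1}^k$ is convex and 1-Lipschitz. It lies below every stage-$t$ column generated so far, because the upper bounds decrease from one iteration to the next. By Lemma 2.1(a), $\bar V_t^k\ge\mathcal B_t\bar V_{t+1}^k$. Chaining these inequalities gives $\bar\theta_S^k\ge\mathbb E[\bar V_{T-1}^k(X)]$, while $\underline\theta_S^k\le v$. Writing $G_t=\bar\theta_t^k-\underline\theta_t^k$, we obtain

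$$G_S\ge4^{-(n+2)}>(3/4)^{5(n+2)}=r_S .$$

At stages $1,\dots,S$, all samples so far are at the origin and all cuts have slope zero. Therefore

$$\underline V_t^k(x)=\underline\theta_t^k,\qquad\bar V_t^k(x)=\bar\theta_t^k+|x|\qquad(1\le t\le S).$$

It follows from (3.3) that $G_t=G_{t+1}+r_{t+1}/3$ for $1\le t<S$. Since $r_t=\frac43r_{t+1}$, backward induction gives $G_t>r_t$ for all $1\le t\le S$.

The function $\underline V_1^k$ is a constant no larger than $V_1(0)=v$. Thus $\underline\theta_0^k\le v$, and iteration $k+1$ takes $u=1=r_1$. On entering each stage $t\le S$, that iteration finds

$$p_1g_1=\tfrac23G_t>\tfrac13(G_t+r_t)=p_2g_2 .$$

It picks outcome 1, so $x_1^{k+1}=\dots=x_S^{k+1}=0$. This completes the induction. □

### 4.3. Discussion

Suppose that outcome 1 in Table 1 is listed twice, each copy with probability $\frac13$. The optimisation problem is unchanged. But the three outcomes are now equally likely, and Theorem 3.1 shows that the same algorithm reaches any gap $\epsilon\le1$ in $O(T^2/\epsilon)$ iterations. Merging two identical outcomes can therefore turn a polynomial run into an exponential one. Dropping the weights, or using (3.9) with $\theta=1/(NT)$, removes this risk without solving any extra sub-problem.

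These are worst-case results in fixed dimension. The lower bounds use particular initial trajectories, and they do not predict behaviour on a typical scheduling model. For constant weights we have determined the exponent of $1/\epsilon$, but a factor $T$ remains between the bounds of Corollary 3.1.

## Appendix A. Technical conditions

A problem of the form (3.1) is admissible if:

1. each $\mathcal X_t$ is a non-empty compact convex subset of the ball of radius $D$ about the origin of $\mathbb R^d$, and $x_0\in\mathcal X_0$;
2. each $\mathcal U_t$ has a convex graph and non-empty compact values, each $f_{t,m}$ is affine, and $C_t$ and $V_T$ are proper, convex and lower semicontinuous;
3. for every $x$ in a neighbourhood of $\mathcal X_t$ within its affine hull, $C_t(x,\cdot)$ is finite on $\mathcal U_t(x)$ and (3.1) is feasible;
4. each $V_t$ is $\alpha$-Lipschitz on $\mathcal X_t$, and the sub-gradients used in the backward pass have norm at most $\alpha$.

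Conditions 1–3 are the convexity and recourse assumptions used in [7, 3]. Condition 4 fixes the Lipschitz constant, which is also the constant used in (2.2). A stage with no control has a singleton control set.

In the problem of Theorem 3.2, conditions 1 and 2 are immediate. Each successor state either has norm at most $\frac12$ or equals the current state. The radii of the sets $\mathcal X_t$ increase strictly, so condition 3 holds. All value functions and cuts are constant except at stage 1. There, the gradient of $C_1$ with respect to $x$ has norm at most $\frac34+\frac14$ on $\mathcal X_1$, which gives condition 4.

In the problem of Section 4, conditions 1 and 2 are again immediate. Every successor state lies in $[-1,1]$ whenever $|x|\le\frac32$, which gives condition 3. The two state-dependent costs have slopes of magnitude at most 1 on $[-1,1]$, and they occur at stages whose successors do not depend on the state. All other transitions either ignore the state or contract it by one half. This gives condition 4.
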